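\documentclass[envcountsame]{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\A}{{\mathcal A}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\pool}{\mathit{pool}}
\newcommand{\bin}{\mathit{bin}}
\newcommand{\op}[1]{\mathsf{#1}}
\renewcommand{\phi}{\varphi}
\spnewtheorem{Example}[theorem]{Example}{\bfseries}{\rmfamily}

\title{Undecidability of the Existence of\\ Prototype Algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
An \emph{$n$--prototype} for the equational theory of a finite algebra $\A$
is a finite model in which a quantified equation in $n$ variables holds only
if it follows from the theory. We show that, for each fixed $n \geq 2$, it is
undecidable whether a given $\A$ has an $n$--prototype. We characterize the
quantified equations that hold in all finite models, and conclude that
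prototypes exist for each $n$ if all elements of $\A$ are denoted by ground
terms, or if $\A$ is supernilpotent. We construct a single finite algebra for
which truth of quantified equations in all finite models is undecidable,
while truth in all models is decidable.
\end{abstract}

\section{Introduction}

Evaluating a conjecture in a finite model is much simpler than searching for
a proof. Usually, it can only refute the conjecture. Burghardt \cite{Bur02}
proposed to look for \emph{prototype algebras}: finite models of a theory in
which a successful evaluation amounts to a proof, for all conjectures in a
given number of variables. His conjectures are equations with an arbitrary
quantifier prefix. He gave a sufficient criterion for a class of models to be
a prototype class, and observed that theories like that of Abelian groups
have none, since each finite model obeys an additional universal law.

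This obstacle disappears for the equational theory of a finite algebra $\A$.
Its free algebra on $n$ generators is finite and settles all universal
equations in $n$ variables. Nevertheless, prototypes need not exist. Every
finite distributive lattice satisfies $\exists y \forall x: x \wedge y = y$,
but some infinite ones do not. We therefore ask:
\emph{given a finite algebra, can one tell whether its equational theory has
prototypes?}

We show that one cannot. From a counter machine, we compute a finite algebra
that has a prototype for each number of variables if the machine halts, and
has none for two variables otherwise (Thm.~\ref{main}). Consequently, there
is no computable bound on the size of a smallest prototype
(Cor.~\ref{undec}). A variant of the construction gives one finite algebra
for which it is undecidable whether a quantified equation holds in all finite
models (Thm.~\ref{fixed}).

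To obtain prototypes in the halting case, we determine, for every finite
algebra, which quantified equations hold in all finite models
(Thm.~\ref{finite}). This has positive consequences as well. Prototypes exist
for each number of variables whenever all elements of $\A$ are denoted by
ground terms (Cor.~\ref{ground}). The same holds for finite supernilpotent
algebras, such as finite nilpotent groups (Cor.~\ref{nil}). For finite
lattices, and more generally for algebras with a given bound on their
relational degree, the existence of a prototype for a given number of
variables is decidable (Cor.~\ref{degree}).

Finite and arbitrary models of equational theories have been compared before.
Tulipani \cite{Tul84} showed that they satisfy the same universal sentences
iff all finitely presented models are residually finite, which is automatic
in our setting. Vazhenin and Popov \cite{VP00,Pop02} compared their positive
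sentences for certain varieties of rings and semigroups. Higgins and Jackson
\cite{HJ20} studied the classes defined by quantified systems of equations.
In relational signatures, Chen, Madelaine, and Martin \cite{CMM15} proved
entailment between such sentences decidable, and raised the issue of finite
entailment. The undecidability results closest to ours concern other
properties of a finite algebra: finite axiomatizability \cite{McK96}, partial
near--unanimity terms \cite{Mar07}, and finite degree \cite{Moo19}. To our
knowledge, the decision problem treated here has not been posed before.

Section~\ref{defs} fixes notation and collects known results.
Section~\ref{fin} characterizes validity in finite models, and
Sect.~\ref{pos} applies this to several classes of algebras. In
Sect.~\ref{machines}, we construct and analyze the algebra of a counter
machine. The undecidability results follow in Sect.~\ref{dec}.

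\section{Definitions and Notations}
\label{defs}

We work in the purely equational setting of \cite{Bur02}, with one sort and a
finite signature. Algebras are nonempty. Throughout, $\A$ is a finite algebra
with domain $A$, given by its operation tables. We write
$[m] := \{1,\ldots,m\}$.

\begin{definition}[Formula]
A formula is a closed expression $\phi = (Q: e)$, where $Q$ is a quantifier
prefix and $e$ is an equation. We denote its universal variables by
$x_1,\ldots,x_k$ and its existential ones by $y_1,\ldots,y_l$, in order of
occurrence in $Q$. Let $k_j$ be the number of universal variables preceding
$y_j$.
\qed
\end{definition}

\begin{definition}[Validity, prototype]
A model is an algebra satisfying all identities, i.e.\ universal equations,
of $\A$. A formula is valid if it holds in all models, and finitely valid if
it holds in all finite models. An $n$--prototype for $\A$ is a finite model
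$\PP$ such that every formula in at most $n$ variables that holds in $\PP$ is
valid.
\qed
\end{definition}

A formula holds in a finite product iff it holds in each factor. Hence,
nothing is gained by admitting a finite class of prototype algebras, as in
\cite{Bur02}. Surjective homomorphisms preserve quantified equations, also
those with parameters.

The $m$--ary term operations of $\A$ form a finite algebra $\F_m$, the free
model on $m \geq 1$ generators. An $m$--element algebra is a model iff it is
a homomorphic image of $\F_m$. Since finitely generated models are finite, a
finitely valid formula with prefix $\forall\ldots\forall\exists\ldots\exists$
is valid.

\begin{definition}[Counter machine]
A counter machine has finitely many counters and states, among them an
initial state $q_0$. Each state has at most one instruction, either
``increment $i$ and go to $q'$'', or ``if $i$ is zero, go to $q'$, else
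decrement $i$ and go to $q''$''. The machine halts in states without an
instruction. A configuration consists of a state and the counter values; the
initial one is $(q_0,0,\ldots,0)$.

The machine is mortal if it halts from every configuration. It is divergent
if it performs infinitely many increments from the initial one. A
$b$--faulty run is a finite sequence of configurations, starting with the
initial one, such that all but at most $b$ transitions are steps of the
machine, and the exceptional ones change each counter by at most $b$.
\qed
\end{definition}

A surjection $\sigma: [R] \to [m]$ is \emph{rigid} if
$\min \sigma^{-1}(1) < \ldots < \min \sigma^{-1}(m)$. Compositions of rigid
surjections are rigid.

\begin{theorem}[Known results]
\label{known}
\begin{enumerate}
\item \label{k-skolem}
\emph{Skolem terms} {\rm [folklore; cf.\ \cite{Mer66,HJ20}]}\\
A formula $Q: e$ is valid iff there are terms $s_j(x_0,x_1,\ldots,x_{k_j})$,
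with $x_0$ a new variable, such that substituting $s_j$ for each $y_j$ turns
$e$ into an identity of $\A$. In particular, validity is decidable.
\item \label{k-ramsey}
\emph{Dual Ramsey theorem} {\rm \cite{GR71}}\\
For all $d \leq m$ and $c$, there is an $R$ with the following property. For
each $c$--coloring of the rigid surjections $[R] \to [d]$, there is a rigid
surjection $\sigma: [R] \to [m]$ such that all $\rho \circ \sigma$, with
$\rho: [m] \to [d]$ a rigid surjection, have the same color.
\item \label{k-clock}
\emph{Clocks} {\rm [folklore; cf.\ \cite{KS07}]}\\
From a counter machine $M_0$, one can compute a counter machine that is
mortal if $M_0$ halts from its initial configuration, and divergent
otherwise.
\item \label{k-fault}
\emph{Faults} {\rm [K\"onig's lemma]}\\
For a mortal machine and a fixed $b$, the lengths of $b$--faulty runs are
bounded.
\end{enumerate}
\end{theorem}

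\begin{proof}
We include the arguments for the folklore items.

\ref{k-skolem}. The terms yield Skolem functions in any model, with $x_0$
fixed arbitrarily. Conversely, go through $Q$ in the free model on countably
many generators. Represent each witness $y_j$ by a term, and take for each
$x_i$ a generator that has not been taken before and occurs in none of the
earlier terms. Finally, replace all generators not taken by $x_0$. Up to
identities of $\A$, there are only finitely many candidates for the $s_j$,
and they can be listed.

\ref{k-clock}. Add two counters $c,d$ and repeat the following loop. Empty
the counters of $M_0$, move the contents of $d$ to $c$, and increment $c$.
Then simulate $M_0$ from its initial state, moving one unit from $c$ to $d$
before each step. Restart the loop when this is impossible, and halt if $M_0$
halts. From any configuration, the machine halts or reaches the start of the
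loop. Each pass allows one more step than the previous one.

\ref{k-fault}. The $b$--faulty runs form a finitely branching tree. An
infinite branch would end in an infinite computation.
\qed
\end{proof}

\begin{lemma}[Prototypes and finite validity]
\label{proto}
$\A$ has an $n$--prototype iff every finitely valid formula in at most $n$
variables is valid. It is decidable whether a given finite algebra is an
$n$--prototype for $\A$. Hence, an $n$--prototype can be computed whenever
one exists.
\end{lemma}

\begin{proof}
``Only if'' is immediate. Up to renaming of variables and identities of $\A$,
there are finitely many formulas in at most $n$ variables, and they can be
listed. If each invalid one fails in some finite model, the product of these
models is an $n$--prototype. To test a candidate, check that it is a model
and refutes each invalid formula of the list, using
Thm.~\ref{known}.\ref{k-skolem}.
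\qed
\end{proof}

In particular, a $1$--prototype always exists.

\section{Finite Validity of Quantified Equations}
\label{fin}

In a finite model, a Skolem function may use a list of all elements. For
example, the least element of a lattice is the meet of such a list. We show
that the list need only be used in a very restricted way. The use of a Ramsey
theorem to make functions canonical follows a familiar pattern, see e.g.\
\cite{BPT13}.

\begin{definition}[Limit operation]
Let $W$ be the finite set of nonempty words over $A$ without repeated
letters. For a nonempty word $a$ over $A$, let $\pi(a) \in W$ be obtained by
keeping only the first occurrence of each letter. For
$f: A^k \times W \to A$, where $k \geq 0$, define
$$f^{[m]}: A^k \times A^m \to A, \qquad f^{[m]}(\xi,a) := f(\xi,\pi(a)).$$
We call $f$ a $k$--ary limit operation if $f^{[m]}$ is a term operation of
$\A$ for every $m \geq 1$.
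\qed
\end{definition}

\begin{theorem}[Characterizing finite validity]
\label{finite}
A formula $Q: e$ is finitely valid iff there are $k_j$--ary limit operations
$f_j$, for $j \in [l]$, such that $e$ holds in $\A$ under the assignment
$$x_i \mapsto \xi_i, \qquad y_j \mapsto f_j(\xi_1,\ldots,\xi_{k_j},w)$$
whenever $w \in W$ and all of $\xi_1,\ldots,\xi_k$ occur in $w$.
\end{theorem}

\begin{proof}
``$\Leftarrow$'':
Let $\PP$ be a model with elements $p_1,\ldots,p_m$, and let $t_j$ be a term
for $f_j^{[m]}$. In $e$, substitute $t_j(x_1,\ldots,x_{k_j},z_1,\ldots,z_m)$
for $y_j$, and then any one of $z_1,\ldots,z_m$ for each $x_i$. By
assumption, the result is an identity of $\A$, hence of $\PP$. So the maps
$t_j(\cdot,p_1,\ldots,p_m)$ are Skolem functions on $\PP$.

``$\Rightarrow$'':
We first note a consequence of Thm.~\ref{known}.\ref{k-ramsey}:
\begin{itemize}
\item[$(*)$] For $m \geq |A|$ and any $c$, there is an $R$ such that each
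$c$--coloring $\chi$ of $A^R$ admits a rigid surjection
$\sigma: [R] \to [m]$ for which $\chi(a \circ \sigma)$ depends only on
$\pi(a)$, where $a \in A^m$.
\end{itemize}
Indeed, each word $a$ equals $\pi(a) \circ \rho$ for a unique rigid
surjection $\rho$. Color $\rho: [R] \to [d]$ by the tuple of all
$\chi(w \circ \rho)$ with $w \in W$ of length $d$, and apply the theorem
successively for $d = 1,\ldots,|A|$.

Now go through $Q$ from left to right. Suppose $x_1,\ldots,x_i$ and
$y_1,\ldots,y_j$ have been passed, and $\psi$ is the rest of the formula.
Regard the elements of $\F_{i+m}$ as functions of
$(\xi,a) \in A^i \times A^m$. We maintain limit operations $f_1,\ldots,f_j$
such that, for \emph{every} $m \geq 1$, $\psi$ holds in $\F_{i+m}$ under
\begin{equation}
\label{inv}
x_h \mapsto \xi_h, \qquad
y_h \mapsto f_h\bigl(\xi_1,\ldots,\xi_{k_h},
   \pi(a\,\xi_i\,\xi_{i-1} \cdots \xi_{k_h+1})\bigr).
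\end{equation}
Initially, this is true by finite validity. If
$\psi = \forall x_{i+1} \psi'$, use the invariant for $m+1$, take the
generator $a_{m+1}$ for $x_{i+1}$, and rename it $\xi_{i+1}$.

Let $\psi = \exists y_{j+1} \psi'$. Call $f: A^i \times W \to A$ \emph{good
for $m$} if $f^{[m]}$ belongs to $\F_{i+m}$ and is a witness for $y_{j+1}$
under (\ref{inv}). A rigid surjection $\sigma: [R] \to [m]$ induces a
surjective homomorphism
$$\sigma^*: \F_{i+R} \to \F_{i+m}, \qquad
(\sigma^* g)(\xi,a) := g(\xi, a \circ \sigma).$$
It respects the assignments (\ref{inv}), since
$\pi((a \circ \sigma)\,a') = \pi(a\,a')$ for all words $a'$. Hence, it maps
witnesses to witnesses. In particular, if $f$ is good for some number, it is
good for all smaller ones.

Given $m \geq |A|$, choose $R$ by $(*)$ for $|A|^{|A|^i}$ colors, and take a
witness $g \in \F_{i+R}$. Color $a \in A^R$ by the function $g(\cdot,a)$. For
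the resulting $\sigma$, the witness $\sigma^* g$ has the form $f^{[m]}$. So
some $f$ is good for $m$. As there are only finitely many maps $f$, one of
them is good for all $m$. We take it as $f_{j+1}$.

When $Q$ is exhausted, $e$ holds in each $\F_{k+m}$ under (\ref{inv}).
Evaluate it at $(\xi,w)$, where $m$ is the length of $w$. If all $\xi_i$
occur in $w$, all words $\pi(\ldots)$ in (\ref{inv}) equal $w$.
\qed
\end{proof}

\begin{corollary}[Sufficient criterion]
\label{crit}
Let $w \in W$ list all elements of $A$. If $f(\cdot,w)$ is a term operation
for each limit operation $f$ of positive arity, then $\A$ has an
$n$--prototype for each $n$.
\end{corollary}

\begin{proof}
Given a finitely valid formula, take the $f_j$ from Thm.~\ref{finite} and add
a dummy argument $x_0$ to each. Terms for the $f_j(\cdot,w)$ are then Skolem
terms as in Thm.~\ref{known}.\ref{k-skolem}. Apply Lemma~\ref{proto}.
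\qed
\end{proof}

\section{Application to Classes of Algebras}
\label{pos}

\begin{corollary}[Term--generated algebras]
\label{ground}
If each element of $\A$ is the value of a ground term, then $\A$ has an
$n$--prototype for each $n$.
\end{corollary}

\begin{proof}
Substituting ground terms for the letters of $w$ into $f^{[|A|]}$ gives a
term for $f(\cdot,w)$. Apply Cor.~\ref{crit}.
\qed
\end{proof}

\begin{Example}
As noted in the introduction, the two--element lattice has no $2$--prototype.
After adding the constants $0$ and $1$, it has an $n$--prototype for each
$n$. It is not its own $3$--prototype, although it is now the initial model.
Indeed, the formula
$$\forall x \exists y \forall u:\;
(u \vee (x \wedge y)) \wedge (x \vee y) = u$$
states that complements exist, and fails in the three--element chain.
\qed
\end{Example}

An algebra is \emph{supernilpotent} if there is an $r$ such that the
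following holds for every polynomial operation $g(u_1,\ldots,u_{r+1})$ in
$r+1$ tuples of variables, and all tuples $a_i,b_i$ of matching lengths. If
$g(c,a_{r+1}) = g(c,b_{r+1})$ for all $c \in \prod_{i \leq r} \{a_i,b_i\}$
other than $(b_1,\ldots,b_r)$, then this also holds for
$c = (b_1,\ldots,b_r)$. Finite nilpotent groups and finite nilpotent rings
are supernilpotent \cite{AM10}.

\begin{corollary}[Supernilpotent algebras]
\label{nil}
A finite supernilpotent algebra has an $n$--prototype for each $n$.
\end{corollary}

\begin{proof}
Let $f$ be a limit operation, and let $w$ list $A$, beginning with $\xi_0$.
Apply the definition to
$g(u_1,\ldots,u_{r+1}) := f(\xi,\pi(u_1 \cdots u_{r+1}))$, with $a_i := w$
and $b_i := \xi_0 \cdots \xi_0$. Any concatenation of these tuples that
involves some $a_i$ is mapped to $w$ by $\pi$. Hence,
$f(\xi,w) = f^{[1]}(\xi,\xi_0)$. As $\xi_0$ was arbitrary, the $f_j$ of
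Thm.~\ref{finite} yield Skolem terms $f_j^{[1]}(x_1,\ldots,x_{k_j},x_0)$ for
each finitely valid formula.
\qed
\end{proof}

\begin{Example}
Let $\A$ be a finite associative ring in the signature $\{+,-,0,\cdot\}$. If
it is nilpotent, it has an $n$--prototype for each $n$. Otherwise, it has no
$2$--prototype. To see this, let $h := |\F_1|$ and consider
$\exists y \forall x: (x-yx)^h = 0$. In a finite model, let $y$ be an
identity element modulo the Jacobson radical. Then $x-yx$ is nilpotent and
generates a subring of at most $h$ elements, so the formula holds. If it is
valid, evaluating its Skolem term at $x_0 = 0$ shows that $x^h = 0$ in $\A$.
A finite ring with this property is nilpotent.
\qed
\end{Example}

We say that $\A$ has \emph{degree at most $r$} if every operation preserving
all subalgebras of $\A^r$ is a term operation. Finite lattices, with or
without further operations, have degree at most $2$ \cite{BP75}. Each finite
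group and each finite ring has degree at most $r$ for some $r$ \cite{AMM14}.

\begin{corollary}[Algebras of bounded degree]
\label{degree}
Given $\A$ and a bound $r$ on its degree, one can decide whether a given
formula is finitely valid, and whether $\A$ has an $n$--prototype for a
given~$n$.
\end{corollary}

\begin{proof}
We claim that $f$ is a limit operation as soon as $f^{[r|A|]}$ is a term
operation. For $m < r|A|$, obtain $f^{[m]}$ by repeating the last variable.
For $m > r|A|$, apply $f^{[m]}$ to $k+m$ columns from a subalgebra of $\A^r$.
Within the last $m$ columns, at most $r|A|$ contain the first occurrence of a
letter in some row. Keeping $r|A|$ of the last $m$ columns, including these,
does not change the result. It therefore lies in the subalgebra.

So the limit operations of each arity can be listed. Apply
Thm.~\ref{finite}, Thm.~\ref{known}.\ref{k-skolem}, and Lemma~\ref{proto}.
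\qed
\end{proof}

\section{Algebras of Counter Machines}
\label{machines}

We now encode computations by terms. As in Mar\'oti's and Moore's
constructions \cite{Mar07,Moo19}, the points at which a term is evaluated
serve as tokens, a counter is represented by the tokens assigned to it, and a
special element marks the token to be moved. Letting a machine run on a
limited supply of tokens is an idea familiar from lossy counter machines
\cite{May03}.

Our terms certify that a run uses up a given set of tokens. Two precautions
are needed. First, a term could pretend to move a token while marking none.
We therefore demand, with each move, a certificate for the tokens that stay.
Second, a term could move several tokens at once. To limit the effect, we
never reuse a token.

\begin{definition}[Machine algebra]
Let $M$ be a counter machine. Its places are its counters and two new objects
$\pool$ and $\bin$. An instruction ``increment $i$ and go to $q'$'' at $q$
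gives rise to the move $(q,\pool) \to (q',i)$. An instruction ``if $i$ is
zero, go to $q'$, else decrement $i$ and go to $q''$'' at $q$ gives rise to
the test $(q,i,q')$ and the move $(q,i) \to (q'',\bin)$.

A working label is a pair of a state and a place. Let $\top := (q_0,\pool)$.
The set $L$ of labels consists of the working labels and a new element
$\star$. The set of codes is
$C := \{0\} \cup \{\bar\lambda \mid \lambda \in L\}$, disjoint from $L$.

The algebra $\A_M$ has the domain $A := L \cup C$. Its operations are the
constant $0$, all maps $A^2 \to C$, and the rules in Fig.~\ref{rules}. A rule
returns the label $\lambda$ if its first argument $c$ is $\bar\lambda$ and
its condition holds. Otherwise, it returns $0$.
\qed
\end{definition}

\begin{figure}[htb]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{4.3cm}|p{7.3cm}|}
\hline
{\bf Rule} & {\bf Condition for returning $\lambda$} \\
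\hline\hline
$\op{copy}(c,y)$ & $y = \lambda$ \\
\hline
$\op{mark}(c,z)$ & $z = \star$ \\
\hline
$\op{free}(c,v)$ & $\lambda$ is a working label, and $v = \top$ \\
\hline
$\op{stop}(c,z,v)$ & $\lambda$ is a working label whose place is not $\pool$,
   \newline and ($z = \star$ or $v = \top$) \\
\hline
$\op{zero}(c,y)$, one for each \newline test $(q,i,q')$
   & $\lambda = (q,p)$ and $y = (q',p)$ for a place $p \neq i$ \\
\hline
$\op{move}(c,y,z,v)$, one for each \newline move $(q,p_1) \to (q',p_2)$
   & $z = \star$, $\lambda = (q,p_1)$, and $y = (q',p_2)$; or \newline
     $z \neq \star$, $v = \top$, $\lambda = (q,p)$, and $y = (q',p)$
     for a place $p$ \\
\hline
\end{tabular}
\caption{Rules of the algebra $\A_M$}
\label{rules}
\end{center}
\end{figure}

Note that $C$ is a subalgebra, since all rules return $0$ on arguments from
$C$.

\begin{definition}[Labeling, certificate]
Let $S \subseteq A^m$, where $m \geq 1$. A labeling of $S$ is a map
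$S \to L$. It is derivable if it is the restriction of a term operation. A
placement is a labeling by working labels that all have the same state. Its
configuration consists of that state and the number of points placed in each
counter.

A term certifies $S$ if it has the value $\top$ throughout $S$. If there is
such a term, $S$ is certified. We call $S$ selectable if some variable has
the value $\star$ throughout $S$.
\qed
\end{definition}

\begin{lemma}[Basic properties]
\label{basic}
\begin{enumerate}
\item \label{b-code}
Every map $A^m \to C$ is a term operation.
\item \label{b-rule}
Let $\ell$ be a labeling of $S$, and fill all arguments of a rule except $c$
with terms. If the condition for returning $\ell(s)$ holds at each $s \in S$,
then $\ell$, extended by $0$ outside $S$, is a term operation.
\item \label{b-ext}
A derivable labeling, extended by $0$, is a term operation. Each labeling of
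a certified set by working labels is derivable.
\item \label{b-sel}
The set on which a term has the value $\star$ is selectable. For selectable
$S$, the map $\delta_S$ that is $\star$ on $S$ and $0$ elsewhere is a term
operation.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{b-code}. Use $0$ and another code as truth values. The maps $A^2 \to C$
provide tests $x = a$, conjunction, the conversion of ``true'' into any code,
and the choice of the first nonzero one of two codes. These suffice for
definition by cases.

\ref{b-rule}. By~\ref{b-code}, we may let $c$ be $\overline{\ell(s)}$ at
$s \in S$, and $0$ elsewhere.

\ref{b-ext}. Apply~\ref{b-rule} to $\op{copy}$ and to $\op{free}$.

\ref{b-sel}. Only $\op{copy}$ and $\op{mark}$ can return $\star$, and only if
their second argument is $\star$. This gives the first claim by induction.
For the second, apply~\ref{b-rule} to $\op{mark}$.
\qed
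\end{proof}

\begin{lemma}[From runs to terms]
\label{up}
Let $S \neq \emptyset$ be partitioned into selectable sets, called tokens,
such that $S \setminus T$ is certified for each token $T$. Let $\ell$ be a
placement of $S$ that is constant on each token. Start $M$ in the state of
$\ell$, with each counter holding the number of tokens placed in it. If $M$
then performs infinitely many increments, $\ell$ is derivable.
\end{lemma}

\begin{proof}
Follow the run until the pool is empty. Move a token from the pool to the
counter at each increment, and from the counter to the bin at each decrement.
This gives placements $\ell = \ell_0,\ldots,\ell_h$. Now use
Lemma~\ref{basic}.\ref{b-rule}. The placement $\ell_h$ is derivable by
$\op{stop}$, with $z = \delta_T$ for any token $T$ and with $v$ certifying
$S \setminus T$. If $\ell_{i+1}$ is derivable, then so is $\ell_i$, either by
$\op{zero}$, or by $\op{move}$ with $z$ and $v$ chosen in the same way for
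the token $T$ that was moved.
\qed
\end{proof}

\begin{definition}[Spine]
Let $S$ be a set that is not selectable, and let $t$ be a term whose values
on $S$ are labels. The spine $t = t_0,\ldots,t_h$ of $t$ is obtained by
passing to the argument $y$ as long as the head symbol is $\op{copy}$,
$\op{zero}$, or $\op{move}$.

If $t_i$ is headed by $\op{move}$ or $\op{stop}$, its selection $Z_i$ is the
set of points of $S$ at which its argument $z$ is $\star$. If $t_i$ is headed
by $\op{free}$, its selection is $Z_i := \emptyset$. Other terms have no
selection.
\qed
\end{definition}

All $t_i$ restrict to labelings of $S$. Since $S$ is not selectable, $t_h$ is
not headed by $\op{mark}$. So it is a variable, or is headed by $\op{free}$
or $\op{stop}$. We read off two further facts from Fig.~\ref{rules}:
\begin{itemize}
\item[(S1)] If $t_i$ has a selection $Z_i$, its argument $v$ certifies
$S \setminus Z_i$.
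\item[(S2)] The value of $t_{i+1}$ at $s \in S$ is determined by the head
symbol of $t_i$, the value of $t_i$ at $s$, and, in case of $\op{move}$, by
whether $s \in Z_i$.
\end{itemize}

\begin{lemma}[From terms to runs]
\label{down}
Let $S$ not be selectable, let $t$ restrict to a placement of $S$, and let no
proper subterm of $t$ certify $S$. Then:
\begin{enumerate}
\item All $t_i$ restrict to placements, and all selections are nonempty.
\item The term $t_h$ is a variable, or its placement has an empty pool.
\item From $t_i$ to $t_{i+1}$, $\op{copy}$ changes nothing, and $\op{zero}$
performs a step of $M$ without moving any point. The rule $\op{move}$ moves
exactly the points of $Z_i$, from the pool to a counter or from a counter to
the bin. This is a step of $M$ if $|Z_i| = 1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (S1), an empty selection would give a proper subterm certifying $S$. In
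particular, $t_h$ is not headed by $\op{free}$. The other claims restate the
conditions in Fig.~\ref{rules}.
\qed
\end{proof}

The next lemma is the core of the halting case. It says that, for a mortal
machine, a term gains nothing from being able to mark many copies of a point
separately, if it must treat all copies alike in the end.

\begin{definition}[Copies]
Fix $k \geq 1$. A point $\xi \in A^k$ is light if one of its coordinates is
$\star$, and heavy otherwise. For $r \geq 2$, add to the $k$ old variables a
new variable $z_{\xi,j}$ for each heavy $\xi$ and each $j \in [r]$. Let
$\epsilon_{\xi,j}$ assign $\star$ to $z_{\xi,j}$ and $0$ to the other new
variables.

For $D \subseteq A^k$, the set $D[r]$ consists of the points
$(\xi,0,\ldots,0)$ for light $\xi \in D$, again called light, and of the $r$
copies $(\xi,\epsilon_{\xi,j})$ of each heavy $\xi \in D$. A map $\ell$ on
$D$ lifts to the map $\ell[r]$ on $D[r]$ that ignores the new variables.
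\qed
\end{definition}

\begin{lemma}[Removing copies]
\label{copies}
Let $M$ be mortal. For each $D \subseteq A^k$, there is an $r_D \geq 2$ such
that, for all $r \geq r_D$ and all labelings $\ell$ of $D$, derivability of
$\ell[r]$ implies derivability of $\ell$.
\end{lemma}

\begin{proof}
We use induction on $|D|$. If $D$ has no heavy point, substitute $0$ for the
new variables. So let $D$ have a heavy point. By
Thm.~\ref{known}.\ref{k-fault}, we can choose $K \geq 2$ greater than the
number of transitions in any $2|D|$--faulty run, and such that
$K \geq r_{D'}$ for all $D' \subsetneq D$. We show that $r_D := K+1$ works.

For $r \geq K$, a selectable subset of $D[r]$ either consists of light points
or is a single copy. In particular, $D[r]$ is not selectable. Moreover, no
new variable restricts to a labeling of $D[r]$. Call a spine \emph{tame} if
each of its selections is a nonempty set of light points.

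\smallskip
\emph{Claim 1. If $r \geq K$ and $\ell[r]$ is the restriction of a term with
a tame spine, then $\ell$ is derivable.}

By (S2), each $t_i$ restricts to a lifted labeling $\ell_i[r]$. Each
selection has the form $Z[r]$ for a nonempty set $Z \subseteq D$ of light
points. The set $Z$ is selectable in $A^k$, because the new variables vanish
on $Z[r]$. By (S1), $(D \setminus Z)[r]$ is certified. By the induction
hypothesis, so is $D \setminus Z$.

The term $t_h$ is an old variable or is headed by $\op{stop}$. We can now
derive $\ell_h,\ldots,\ell_0 = \ell$ in turn by
Lemma~\ref{basic}.\ref{b-rule}. We use the same rules as the spine, with
$\delta_Z$ for $z$ and a term certifying $D \setminus Z$ for $v$.

\smallskip
\emph{Claim 2. If $r \geq K$ and $D[r]$ is certified, then $D$ is certified.}

Apply Lemma~\ref{down} to a smallest term certifying $D[r]$. Along its spine,
each point is moved at most twice, and none returns to the pool. A selection
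with more than one point consists of light points. So there are at most
$2|D|$ moves with such a selection, each changing a counter by at most $|D|$.
After omitting the $\op{copy}$ steps, the configurations along the spine thus
form a $2|D|$--faulty run.

This run has fewer than $r$ transitions, each of which moves at most one
copy. Hence, each heavy point of $D$ has a copy that $t_h$ places in the
pool. By Lemma~\ref{down}, $t_h$ is a variable, necessarily an old one. It
therefore has the same value on all copies of a point, so it places
\emph{all} copies in the pool. This means that no copy has been moved. The
spine is tame, and Claim~1 applies.

\smallskip
Finally, let $r \geq K+1$, and let $t$ restrict to $\ell[r]$. If its spine is
tame, we are done by Claim~1. Otherwise, some selection is empty or a single
copy. By (S1), some term certifies all of $D[r]$ except at most one copy. For
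each heavy $\xi$, substitute $0$ for one variable $z_{\xi,j}$, choosing the
variable of the exceptional copy where there is one. After renumbering, we
get a term certifying $D[r-1]$. By Claim~2, $D$ is certified.

As the spine of $t$ has a selection, its first term not headed by $\op{copy}$
is headed by $\op{zero}$, $\op{move}$, $\op{free}$, or $\op{stop}$. This term
agrees with $t$ on $D[r]$, so all values of $\ell$ are working labels. By
Lemma~\ref{basic}.\ref{b-ext}, $\ell$ is derivable.
\qed
\end{proof}

\section{Application to Decision Problems}
\label{dec}

\begin{theorem}[Prototypes of machine algebras]
\label{main}
If $M$ is divergent, $\A_M$ has no $2$--prototype. If $M$ is mortal, $\A_M$
has an $n$--prototype for each $n$.
\end{theorem}

\begin{proof}
Let $M$ be divergent. Choose an operation $g: A^2 \to C$ such that
$g(x,y) \neq 0$ iff $x = \star$ and $y \neq \top$, and consider
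$$\exists y \forall x:\; g(x,y) = 0.$$
This formula is not valid. A Skolem term $s(x_0)$ would satisfy
$s(0) \in C$, whence $g(\star,s(0)) \neq 0$.

To see that it holds in $\F_m$, let $D$ be the set of points of $A^m$ with a
coordinate $\star$. Each $S \subseteq D$ is certified, by induction on $|S|$:
the empty set is trivially certified, and Lemma~\ref{up}, with singletons as
tokens, gives the induction step. Let $y$ certify $D$. By
Lemma~\ref{basic}.\ref{b-sel}, each $x \in \F_m$ takes the value $\star$ only
inside $D$, so $g(x,y) = 0$. Thus, the formula is finitely valid, and there
is no $2$--prototype.

\smallskip
Now let $M$ be mortal. We verify the criterion of Cor.~\ref{crit} for a word
$w = w_1 \cdots w_d$ that lists $A$ and has $w_1 = 0$. Let $f$ be a $k$--ary
limit operation, $k \geq 1$, and let $p := f(\cdot,w)$.

For each $a \in A$, there is a unary term $u_a$ with $u_a(\star) = a$ and
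$u_a(0) = 0$. For $a \in C$, use Lemma~\ref{basic}.\ref{b-code}; for
$a \in L$, use $\op{mark}$. Split the last $md$ arguments of $f^{[md]}$ into
$m$ blocks, and substitute $u_{w_1}(z_j),\ldots,u_{w_d}(z_j)$ for the $j$--th
block. Since $\pi(0 \cdots 0\,w\,0 \cdots 0) = w$, the resulting term
$t(x_1,\ldots,x_k,z_1,\ldots,z_m)$ satisfies
$$t(\xi,0,\ldots,0,\star,0,\ldots,0) = p(\xi)$$
for each $\xi \in A^k$ and each position of $\star$.

Given $r \geq 2$, choose $m$ so that there is one variable $z_j$ for each
light point of $A^k$, and there are $r$ of them for each heavy point. For the
variable of a light point $\xi$, substitute
$\delta_{\{\xi\}}(x_1,\ldots,x_k)$. Name those of a heavy point $\xi$ as
$z_{\xi,1},\ldots,z_{\xi,r}$. We obtain a term $t^{(r)}$ that restricts to
$p[r]$ on $A^k[r]$.

Let $D := p^{-1}(L)$. If $D$ is empty, $p$ is a term operation by
Lemma~\ref{basic}.\ref{b-code}. Otherwise, let $r := r_D$. The term $t^{(r)}$
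is then a variable or is headed by a rule. If it is a variable, it is an old
one, since each new variable separates two copies of a point. Then $p$ is a
projection. If it is headed by a rule, $p$ is $0$ outside $D$. By
Lemma~\ref{copies}, the restriction of $p$ to $D$ is derivable. So $p$ is a
term operation by Lemma~\ref{basic}.\ref{b-ext}.
\qed
\end{proof}

\begin{corollary}[Undecidability]
\label{undec}
No algorithm separates the finite algebras without a $2$--prototype from
those that have an $n$--prototype for each $n$. In particular, for each fixed
$n \geq 2$, the existence of an $n$--prototype is undecidable. Moreover, no
computable function of $\A$ bounds the size of a smallest $2$--prototype for
all $\A$ that have an $n$--prototype for each $n$.
\end{corollary}

\begin{proof}
The algebra $\A_M$ is computable from $M$. By
Thm.~\ref{known}.\ref{k-clock} and Thm.~\ref{main}, a separating algorithm
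would decide the halting problem for counter machines, which is impossible
\cite{Min67}. A total computable bound would yield a separating algorithm:
test all algebras up to that size, using Lemma~\ref{proto}.
\qed
\end{proof}

The proofs of Thm.~\ref{known}.\ref{k-skolem}, Thm.~\ref{finite}, and
Cor.~\ref{crit} also apply if $e$ is a conjunction of equations. Furthermore,
if $Q: e_1 \vee \ldots \vee e_h$ is finitely valid for such conjunctions
$e_i$, then so is some $Q: e_i$. Otherwise, the product of $h$ finite
counterexamples would refute the disjunction. For mortal $M$, every finitely
valid positive sentence is therefore valid. Hence, it is also undecidable
whether the variety generated by a finite algebra has the same positive
theory as its finite members.

We finally show that finite validity can be undecidable for a fixed algebra.
By Cor.~\ref{degree}, such an algebra cannot have finite degree.

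\begin{theorem}[A fixed algebra]
\label{fixed}
There is a finite algebra for which finite validity of formulas with prefix
$\forall \ldots \forall \exists \forall$ is undecidable.
\end{theorem}

\begin{proof}
Take a counter machine $M$ with a state $q_1$ and a counter $\mathit{in}$
such that it is undecidable whether $M$ halts on input $N \geq 1$
\cite{Min67}. By this we mean that it is started in $q_1$, with $N$ in
$\mathit{in}$ and all other counters zero. Using a dummy counter, we arrange
that each infinite run has infinitely many increments. Add a state $q_0$ that
has no instruction and is never entered, and declare it initial.

Construct $\A$ like $\A_M$, but with two more non--working labels $\sharp$
and $\flat$, their codes, and one more rule $\op{load}(c,y,u)$. Its condition
is that $\lambda = \top$ and
$$\bigl(u = \sharp \mbox{ and } y = (q_1,\mathit{in})\bigr)
\quad\mbox{or}\quad
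\bigl(u = \flat \mbox{ and } y = (q_1,\pool)\bigr).$$
Lemmas~\ref{basic} and~\ref{up} hold with the same proofs. So does
Lemma~\ref{down} for placements whose state is not $q_0$, because $\op{load}$
cannot occur along their spines.

Given $N$, consider the following points in the variables
$u,x_1,\ldots,x_N$. Let $\eta := (\flat,\top,\ldots,\top)$. For $i \in [N]$,
let $\iota_i$ assign $\sharp$ to $u$, $\star$ to $x_i$, and $\top$ to the
other variables. By Lemma~\ref{basic}.\ref{b-code}, we can compute a term
$g_N(u,x_1,\ldots,x_N,y,x)$ that is nonzero iff $y \neq \top$ and one of the
following holds:
\begin{itemize}
\item $(u,x_1,\ldots,x_N)$ is one of the $\iota_i$;
\item $(u,x_1,\ldots,x_N) = \eta$ and $x = \star$.
\end{itemize}
Define
$$\phi_N := \bigl(\forall u \forall x_1 \ldots \forall x_N
\exists y \forall x:\; g_N = 0\bigr).$$

Add variables $z_1,\ldots,z_m$. Let $S_m$ be the union of the $N$ \emph{input
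tokens} $\{\iota_i\} \times A^m$ and of the singleton tokens $\{(\eta,a)\}$
for which $a \in A^m$ has a coordinate $\star$. All these tokens are
selectable. A term $t$ certifies $S_m$ iff $g_N(u,x_1,\ldots,x_N,t,z_j) = 0$
is an identity for each $j \in [m]$. Hence, $\phi_N$ is finitely valid iff
all $S_m$ are certified. For ``only if'', evaluate $\phi_N$ at the generators
of $\F_{1+N+m}$. For ``if'', let $z_1,\ldots,z_m$ list the elements of a
finite model.

Suppose $M$ does not halt on $N$. We show by induction that each union $S$ of
tokens is certified. If $S$ omits the $i$--th input token, it is certified by
$x_i$. Otherwise, place the input tokens in $\mathit{in}$ and the others in
the pool, with state $q_1$. This placement is derivable by Lemma~\ref{up}.
Applying $\op{load}$ with the variable $u$ certifies $S$. So $\phi_N$ is
finitely valid.

Suppose $M$ halts on $N$ after $K$ steps, and let $m > K$. Let
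$S \subseteq S_m$ consist of the $N$ points $(\iota_i,0,\ldots,0)$ and the
$m$ points $(\eta,0,\ldots,0,\star,0,\ldots,0)$. Selectable subsets of $S$
have at most one point, and no variable restricts to a placement of $S$.
Assume that $S$ is certified, and take a smallest term certifying it. By
minimality, its head is neither $\op{copy}$ nor $\op{free}$. It is not
$\op{mark}$, as $S$ is not selectable. The rules $\op{stop}$, $\op{zero}$,
and $\op{move}$ never return $\top$. So the term is $\op{load}(c,t,t')$.

The values of $t'$ on $S$ lie in $\{\sharp,\flat\}$. Only $\op{copy}$ and
$\op{mark}$ return such values, and $\op{mark}$ is again excluded. By
induction, $t'$ agrees on $S$ with a variable, which must be $u$. Hence, $t$
restricts to a placement with state $q_1$, with $N$ points in $\mathit{in}$
and $m$ points in the pool. By Lemma~\ref{down}, its spine follows the run of
$M$ on $N$ and ends with an empty pool. This takes at least $m > K$ steps, a
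contradiction. So $\phi_N$ is not finitely valid.
\qed
\end{proof}

\end{document}
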